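# Sharp Entrywise Rates for Precision Matrices under Exponential and Polynomial Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entrywise estimation of a precision matrix with bounded spectral norm when tail conditions are imposed only on the individual variables. Let $M$ bound the absolute column sums of the matrix. We show that the minimax rate is $M\sqrt{\log M}\sqrt{\log p/n}$ under exponential tails. Under $q\ge4$ moments it is $M^{q/(q-2)}\sqrt{\log p/n}$, provided $p\ge M^{2+\varepsilon}$. These rates replace the factor $M^2$ known for CLIME, and they sharpen and correct the bound of Gan, Narisetty and Liang for Bayesian regularization. They follow from an entry-by-entry inequality whose leading term involves no matrix norm. For data with bounded kurtosis, the same inequality gives the optimal Gaussian rate $\sqrt{\log p/n}+d\log p/n$, where $d$ is the column sparsity, with only four moments and with $p$ allowed to grow exponentially. The estimator is computed in $O(np^2)$ operations.

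*Keywords:* precision matrix estimation, maximum norm, heavy tails, minimax rate, spike-and-slab priors

## 1 Introduction

The zeros of a precision matrix $\Theta^0$ identify the pairs of variables that are uncorrelated after linear adjustment for all the others. Reading this graph from an estimate requires control of the error in every entry. The usual benchmark, for $n$ observations on $p$ variables, is
$$\epsilon_n=\sqrt{\log p/n}.$$
Existing entrywise guarantees are of two kinds.

The first kind assumes that *every linear combination* of the variables has light tails. Cai, Liu and Zhou (2016) obtain error $M\epsilon_n$, where $M$ bounds the absolute column sums of $\Theta^0$. For Gaussian data with bounded spectrum and column sparsity $d$, Ren et al. (2015) establish the minimax rate $\epsilon_n+d\epsilon_n^2$. Janková and van de Geer (2017) attain it for sub-Gaussian vectors.

The second kind restricts only the tails of *individual variables*. Ravikumar et al. (2011) analyze the graphical Lasso in this setting under an irrepresentability condition. Cai, Liu and Luo (2011) dispense with that condition and prove the bound $M^2\epsilon_n$ for CLIME.

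The Bayesian procedure BAGUS of Gan, Narisetty and Liang (2018) has a guarantee of the second kind. Their Theorem 2 assumes a bounded spectral norm and exponential or polynomial marginal tails. It states that the posterior mode under a spike-and-slab Lasso prior satisfies
$$\|\tilde\Theta-\Theta^0\|_\infty\le CM_{\Gamma^0}\,\epsilon_n\qquad\text{when}\qquad n\gtrsim d^2M_{\Gamma^0}^4M_{\Sigma^0}^6\log p. \tag{1}$$
The matrix norms $M_{\Gamma^0}$ and $M_{\Sigma^0}$, defined below, can diverge while the spectrum stays bounded. To our knowledge, the best possible accuracy under these tail conditions has not been determined.

This paper determines it. The contributions are as follows.

- We attain error $M\sqrt{\log(eM)}\,\epsilon_n$ under exponential tails and $M^{q/(q-2)}\epsilon_n$ under $q\ge4$ moments. The only condition on $n$ is that the bound be small. Nothing is assumed about $d$, $M_{\Gamma^0}$ or $M_{\Sigma^0}$, and the number of moments is not tied to $p$.
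- We prove matching lower bounds, for both estimation and graph selection. They also show that the linear dependence on $M_{\Gamma^0}$ in (1) cannot hold uniformly for any estimator.
- We bound each entry in terms of its own variance. For Gaussian data, and for multivariate $t$ data with more than four degrees of freedom, this removes $M_{\Gamma^0}$ and $M_{\Sigma^0}$ from both parts of (1).

Our estimator is different from the BAGUS posterior mode. Section 2 defines it, Section 3 gives the results and compares them with earlier work, and Section 4 discusses computation. Proofs are in the appendices.

### Notation

For a matrix, $\|\cdot\|_\infty$, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the entrywise maximum, Frobenius and spectral norms, and $|||\cdot|||_\infty$ is the largest absolute row sum. The true covariance matrix is $\Sigma^0=[\sigma^0_{ij}]$. Its inverse $\Theta^0=[\theta^0_{ij}]$ has columns $\theta^0_j$, support $S^0$ of size $p+s$, and at most $d$ nonzero entries per column. Put $M_{\Theta^0}=|||\Theta^0|||_\infty$ and $M_{\Sigma^0}=|||\Sigma^0|||_\infty$.

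Let $\Gamma^0=\Sigma^0\otimes\Sigma^0$. The constant $M_{\Gamma^0}$ of Gan et al. can be read as $|||(\Gamma^0_{S^0S^0})^{-1}|||_\infty$ or as $|||(\Theta^0\otimes\Theta^0)_{S^0S^0}|||_\infty$. These differ in general, and our statements cover both readings.

Throughout, $n,p\ge2$, and $\tau_0>0$ is a fixed confidence parameter. Constants $c,C>0$ depend only on $\tau_0$ and the tail constants.

## 2 Sequential Bayesian Regularization

We observe independent copies $Y_1,\dots,Y_n$ of a mean zero vector $Y=(Y^{(1)},\dots,Y^{(p)})$. The procedure has two tuning parameters, a noise level $\kappa\ge1$ and a radius $R$. Set
$$N=\lfloor n/2\rfloor,\qquad L=(\tau_0+2)\log(np),\qquad \lambda=\kappa\sqrt{L/N},\qquad \alpha=\frac{L}{N\lambda}.$$

### 2.1 Bayesian Formulation

The column $\theta_j^0$ minimizes $\frac12b^T\Sigma^0b-e_j^Tb$, the population form of the loss of Liu and Luo (2015). One observation gives the unbiased gradient $YY^Tb-e_j$.

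On $\mathcal A=\{0,\pm e_1,\dots,\pm e_p\}$ we place a discrete spike-and-slab prior with unnormalized weights $\pi(0)=1$ and $\pi(\pm e_k)=e^{-80L}$. Let
$$F(u)=\log\sum_{a\in\mathcal A}\pi(a)e^{\langle a,u\rangle}.$$
Then $\nabla F(u)$ is the posterior mean under the working likelihood $e^{\langle a,u\rangle}$, and $\|\nabla F(u)\|_1\le1$.

Let $\psi$ clip each coordinate of a vector to $[-1,1]$. For column $j$, start from $u_0=0$ and compute
$$b_t=R\,\nabla F(u_{t-1}),\qquad u_t=u_{t-1}-\psi\big(\alpha(Y_tY_t^Tb_t-e_j)\big),\qquad t=1,\dots,N. \tag{2}$$
The preliminary estimate of $\theta^0_j$ is $\hat b_j=N^{-1}\sum_{t\le N}b_t$.

Recursion (2) is an exponentiated gradient method (Kivinen and Warmuth, 1997) with the averaging of Polyak and Juditsky (1992). The use of a bounded influence function follows Catoni (2012) and Nazin et al. (2019). Vaškevičius et al. (2019) showed that small initial weights induce sparsity. Multistage methods of a related type appear in Juditsky et al. (2020) and Merad and Gaïffas (2022).

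### 2.2 Removing the Shrinkage Bias

From the unused observations form $B=\lceil8(\tau_0+2)\log p\rceil$ disjoint blocks of size $\lfloor N/B\rfloor$. Let $\hat m_{ij}$ be the median of the block means of $(\hat b_i^TY)(\hat b_j^TY)$. Our estimator is the symmetric matrix $\hat\Theta$ with entries
$$\hat\theta_{ij}=e_j^T\hat b_i+e_i^T\hat b_j-\hat m_{ij}. \tag{3}$$
This is the one-step correction of Janková and van de Geer (2017), with a median of means (Nemirovsky and Yudin, 1983) in place of the sample mean.

### 2.3 Recovering the Sparse Structure

Given an error bound $r_n$, let $\check\Theta$ have entries $\hat\theta_{ij}\mathbf 1\{|\hat\theta_{ij}|>r_n\}$. Its support is the estimated graph.

## 3 Theoretical Results

### 3.1 Conditions

#### 3.1.1 Tail Conditions on the Distribution of $Y$

We consider three alternatives, each required for all $k\le p$.

- **(C1)** Exponential tails: $E\exp\{\eta_1(Y^{(k)})^2\}\le K$ for some $\eta_1>0$.
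- **(C2)** Polynomial tails: $E|Y^{(k)}|^q\le K$ for some $q\ge4$.
- **(C3)** Bounded kurtosis: $\sigma^0_{kk}\le K$, and $E(b^TY)^4\le K(b^T\Sigma^0b)^2$ for all $b$.

Condition (C1) is the exponential condition of Cai et al. (2011) and Gan et al. (2018). Their polynomial condition is stronger than (C2), since it requires $p\lesssim n^\gamma$ and $q>4\gamma+4$. Condition (C3) covers Gaussian vectors and $t$ vectors with more than four degrees of freedom, provided the variances are bounded. Define
$$\rho(M)=\begin{cases}M\sqrt{\log(eM)}&\text{under (C1)},\\ M^{q/(q-2)}&\text{under (C2)}.\end{cases}$$

#### 3.1.2 Conditions on $\Theta^0$

- **(A1)** $\lambda_{\max}(\Theta^0)\le1$.

The condition $\lambda_{\max}(\Theta^0)\le1/k_1$ of Gan et al. reduces to (A1) on dividing $Y$ by $\sqrt{k_1}$. Under (A1) each column has Euclidean norm at most one, so $M_{\Theta^0}\le\sqrt d\le\sqrt p$. For graph selection only, we also use:

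- **(A2)** $|\theta^0_{ij}|\ge\beta$ for all $(i,j)\in S^0$.

### 3.2 Main Results

**Theorem 1** (Accuracy in the maximum norm). *Assume (A1) and $M_{\Theta^0}\le M$, where $1\le M\le\sqrt p$. There are constants $c,C,C_0$ such that each of the following holds with probability at least $1-2p^{-\tau_0}$.*

*(i) Under (C1) or (C2), take $R=2M$ and $\kappa=C_0\rho(M)/M$. If $\rho(M)\epsilon_n\le c$, then*
$$\|\hat\Theta-\Theta^0\|_\infty\le C\rho(M)\sqrt{\frac{\log p}{n}}.$$

*(ii) Under (C3), take $\kappa=K$ and $R=1/(107\lambda)$. If $M\epsilon_n\le c$, then*
$$\|\hat\Theta-\Theta^0\|_\infty\le C\sqrt{\frac{\log p}{n}}+C\min\Big\{\frac{d\log p}{n},\ M\sqrt{\frac{\log p}{n}}\Big\}.$$

The choice $M=\sqrt d$ is always allowed, so $n\gtrsim d\log p$ suffices in part (ii). When the sample size condition in part (i) fails, the zero matrix has error at most one. The rate $\min\{1,\rho(M)\epsilon_n\}$ is therefore attainable for every $n$.

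We next show that it is optimal. Let $\mathcal P(M,d)$ be the set of mean zero laws that satisfy (A1), $M_{\Theta^0}\le M$, column sparsity at most $d$, and a fixed one of (C1) and (C2). For lower bounds the tail constants must leave some room. We take $\eta_1\le1/32$ and $K\ge6$ in (C1), and $K$ above a constant depending only on $q$ in (C2). Put
$$\underline r_n=\rho(M)\sqrt{\frac{\log p}{n}}\ \text{ under (C1)},\qquad \underline r_n=\rho(M)\sqrt{\frac{\log(p/M^2)}{n}}\ \text{ under (C2)}.$$

**Theorem 2** (Minimax lower bound). *Let $M\ge2$ and $3M^2\le d\le p$. For every $n$ and every estimator $\bar\Theta$,*
$$\sup_{P\in\mathcal P(M,d)}P\Big(\|\bar\Theta-\Theta^0\|_\infty\ge c\min\{1,\underline r_n\}\Big)\ge\frac38.$$

The upper and lower bounds agree throughout this range under (C1), and whenever $p\ge M^{2+\varepsilon}$ for a fixed $\varepsilon>0$ under (C2). Taking $M\asymp\sqrt d$ gives the minimax rates when only (A1) and sparsity $d\ge12$ are assumed of $\Theta^0$:
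$$\min\Big\{1,\sqrt{\frac{d\log d\,\log p}{n}}\Big\}\ \text{ under (C1)},\qquad \min\Big\{1,\sqrt{\frac{d^{q/(q-2)}\log p}{n}}\Big\}\ \text{ under (C2) with }p\ge d^{1+\varepsilon}.$$
In particular, a bounded spectral norm and sub-Gaussian marginals do not suffice for the rate $\epsilon_n$.

Theorem 1 follows from a more general bound that adapts to the distribution. Let $Z=\Theta^0Y$ and define
$$V_{ij}=\operatorname{Var}(Z_iZ_j),\qquad d_\lambda=1+\max_j\sum_k\min\{1,|\theta^0_{kj}|/\lambda\}.$$
For fixed $p$, $V_{ij}$ is the asymptotic variance of the $(i,j)$ entry of the inverse sample covariance matrix.

**Theorem 3** (Entry-by-entry accuracy). *Assume (A1), $2\max\{1,M_{\Theta^0}\}\le R\le1/(107\lambda)$, and*
$$E\big[(b^TY)^2(Y^{(k)})^2\big]\le\kappa^2(1+b^T\Sigma^0b)\quad\text{for all }k\text{ and all }\|b\|_1\le R. \tag{4}$$
*Then, with probability at least $1-2p^{-\tau_0}$, simultaneously for all $i,j$,*
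$$|\hat\theta_{ij}-\theta^0_{ij}|\le C\sqrt{\frac{V_{ij}\log p}{n}}+Cd_\lambda\lambda^2,$$
*where $C$ depends only on $\tau_0$.*

We turn to other norms and to the graph.

**Theorem 4** (Other norms and selection). *(i) Let $r_n$ be either bound in Theorem 1. On the event where that bound holds,*
$$\|\check\Theta-\Theta^0\|_F\le2r_n\sqrt{p+s},\qquad \|\check\Theta-\Theta^0\|_2\le|||\check\Theta-\Theta^0|||_\infty\le2dr_n.$$
*If (A2) holds with $\beta>2r_n$, then $\check\Theta$ has the same support and signs as $\Theta^0$.*

*(ii) In the setting of Theorem 2, let $0<\beta\le c\min\{1/M,\underline r_n\}$. Every estimator of $S^0$ fails with probability at least $3/8$ for some law in $\mathcal P(M,d)$ satisfying (A2).*

Conditions (A1) and (A2) imply $M_{\Theta^0}\le1/\beta$. Hence, for small $\beta$ and $p\ge\beta^{-2}$, the sample size needed for graph recovery under (A1), (A2) and (C1) is of exact order $\beta^{-4}\log(1/\beta)\log p$.

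### 3.3 Comparison with Existing Results

**BAGUS.** Under either reading of $M_{\Gamma^0}$,
$$M_{\Theta^0}\le M_{\Gamma^0}M_{\Sigma^0}.$$
For the first reading, $\Gamma^0_{S^0S^0}$ maps $\theta_j^0e_j^T$ to $(e_je_j^T\Sigma^0)_{S^0}$, whose $\ell_1$ norm is at most $M_{\Sigma^0}$. For the second, $\theta^0_{jj}\|\theta^0_j\|_1\le M_{\Gamma^0}$ and $\theta_{jj}^0\ge1/\sigma^0_{jj}$.

So when $M_{\Gamma^0}$ and $M_{\Sigma^0}$ are bounded, Theorem 1 gives the rate $\epsilon_n$ with $n\gtrsim\log p$, where (1) needs $n\gtrsim d^2\log p$. When they grow, the sample size condition in (1) implies $n\gtrsim d^2M_{\Theta^0}^4\log p$. The remainder in Theorem 3 is then $O(\epsilon_n)$, and the factor $M_{\Gamma^0}$ is replaced by $1+\sqrt{V_{ij}}$. This factor is bounded under (C3).

Under (C1) or (C2) alone, our worst-case factor is superlinear, whereas (1) is linear in $M_{\Gamma^0}$. The next result shows that a linear bound is impossible.

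**Proposition 1.** *Let $M\ge2$ be a power of two and $p=3M^4$. For all sufficiently large $n$, every estimator has maximum norm error at least $c\rho(M)\epsilon_n$, with probability at least $3/8$, for some law in $\mathcal P(M,3M^2)$ with $M_{\Gamma^0}\le M$ and $M_{\Sigma^0}\le28M$.*

The sample size condition in (1) holds for these laws when $n$ is large, and $\rho(M)/M\to\infty$. Thus no estimator satisfies (1) uniformly with $C$ free of $M_{\Gamma^0}$. Under the second reading we have $M_{\Theta^0}\le CM_{\Gamma^0}$, so the correct order for large $M_{\Gamma^0}$ is exactly $\rho(M_{\Gamma^0})$.

**CLIME.** Theorem 4 of Cai et al. (2011) gives $M^2\epsilon_n$ under the tail conditions later used by Gan et al. Robust covariance estimates, such as those of Avella-Medina et al. (2018), extend this bound to four moments. Under (A1), Theorem 1 improves it by a power of $M$ under (C1) and for every $q>4$. Theorem 2 shows that it is optimal at $q=4$.

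**Debiased estimators.** Ren et al. (2015, Theorem 5) consider Gaussian laws with bounded spectrum, $3\le d\le cn/\log p$ and $p\ge d^{\nu}$ for some $\nu>2$. They show that every estimator has worst-case maximum norm error at least $c(\epsilon_n+d\epsilon_n^2)$ with probability bounded away from zero. Theorem 1(ii) attains this rate with four moments, and without the upper bound on $\lambda_{\max}(\Sigma^0)$ assumed there and by Janková and van de Geer (2017). Voltarelli and Oliveira (2026) also debias under finite moments. Their results concern a fixed number of regression coefficients and need sparsity polynomially below $\sqrt n$.

## 4 Computation

**Computation cost.** One step of (2) costs $O(p)$, so all columns together cost $O(np^2)$. The block means and medians in (3) cost the same. This is the order of the cost of forming the sample covariance matrix.

**Parameter tuning.** Under (C3), the tuning involves neither $d$ nor $M$. Under (C1) or (C2), an unknown $M$ can be handled by the method of Lepski (1990), as follows.

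Run the procedure, with $\tau_0+1$ in place of $\tau_0$, for all values $M=\min\{2^k,\sqrt p\}$, $k\ge0$, that satisfy $\rho(M)\epsilon_n\le c$. Select the smallest value whose estimate lies within $2C\rho(M')\epsilon_n$ of the estimate for every larger value $M'$. Suppose some grid value is at least $M_{\Theta^0}$, and let $M^*$ be the smallest one. By Theorem 1 and a union bound, with probability at least $1-2p^{-\tau_0}$ the selected value is at most $M^*$ and its error is at most $3C\rho(M^*)\epsilon_n$.

## 5 Conclusion

With tail conditions on individual variables, entrywise estimation costs exactly a factor $\rho(M)$ over $\sqrt{\log p/n}$. With bounded kurtosis in all directions, four moments give the Gaussian rate. One gap remains: under (C2) with $M=p^{1/2-o(1)}$, our bounds differ by the factor $\{\log p/\log(p/M^2)\}^{1/2}$. The numerical constants were chosen to keep the proofs short, and we make no claim about performance in small samples.

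## Appendix A: Proofs of the Main Theorems

We drop the superscript $0$ from $\Sigma^0$ and $\Theta^0$. By Cauchy–Schwarz, $(x^TY)^2\le\|x\|_1\sum_k|x_k|(Y^{(k)})^2$. Hence (4) implies
$$E[(b^TY)^2(x^TY)^2]\le\kappa^2(1+b^T\Sigma b)\|x\|_1^2\qquad\text{for }\|b\|_1\le R,\ x\in\mathbb R^p. \tag{5}$$
Note also that $\theta_j^T\Sigma\theta_j=\theta_{jj}\le1$. We use two lemmas, proved in Appendix B.

**Lemma 1.** *Assume (A1) and let $M\ge1$. Under (C1) or (C2), condition (4) holds with $R=2M$ and $\kappa=C_0\rho(M)/M$ for a constant $C_0\ge1$. Under (C3), it holds with $\kappa=K$ and any $R$.*

**Lemma 2.** *Under the conditions of Theorem 3, let $\Delta_j=\hat b_j-\theta_j$. With probability at least $1-p^{-\tau_0}$, for all $j$,*
$$\|\Delta_j\|_1\le Cd_\lambda\lambda,\qquad \Delta_j^T\Sigma\Delta_j\le\min\{1,Cd_\lambda\lambda^2\},$$
*where $C$ is a numerical constant.*

### Proof of Theorem 3

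Condition on the first $N$ observations and suppose the event of Lemma 2 holds. Since $\Sigma\theta_j=e_j$,
$$\hat\theta_{ij}-\theta_{ij}=-\Delta_i^T\Sigma\Delta_j-(\hat m_{ij}-\hat b_i^T\Sigma\hat b_j).$$
The first term is at most $Cd_\lambda\lambda^2$ in absolute value by Cauchy–Schwarz.

For the second term, write
$$(\hat b_i^TY)(\hat b_j^TY)=Z_iZ_j+(\Delta_i^TY)(\hat b_j^TY)+Z_i(\Delta_j^TY).$$
We have $\|\hat b_j\|_1\le R$ and $\hat b_j^T\Sigma\hat b_j\le4$. By (5), the standard deviation $s_{ij}$ of this product satisfies
$$s_{ij}\le\sqrt{V_{ij}}+\sqrt5\,\kappa(\|\Delta_i\|_1+\|\Delta_j\|_1).$$

The condition $\lambda\le1/214$ gives $N\ge B$. By Chebyshev's inequality, a block mean differs from $\hat b_i^T\Sigma\hat b_j$ by more than $2s_{ij}/\sqrt{\lfloor N/B\rfloor}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}\le p^{-\tau_0-2}$. Thus, outside an event of probability $p^{-\tau_0}$,
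$$|\hat m_{ij}-\hat b_i^T\Sigma\hat b_j|\le Cs_{ij}\epsilon_n\le C\sqrt{V_{ij}}\,\epsilon_n+Cd_\lambda\lambda^2$$
for all $i,j$, where we used $\kappa\epsilon_n\le\lambda$. ∎

### Proof of Theorem 1

Lemma 1 gives (4), and $\kappa\le CM$ in all cases. The condition on $R$ in Theorem 3 reduces to $M\lambda\le1/214$. We check it and bound the remainder in two cases.

If $n\le p^{10}$, then $\lambda\le C\kappa\epsilon_n$, so the condition holds when $c$ is small. Moreover
$$d_\lambda\lambda^2\le2\min\{d\lambda^2,M\lambda\}\le C\min\{d\kappa^2\epsilon_n^2,\ M\kappa\epsilon_n\}.$$

If $n>p^{10}$, then $M^2\le p$ gives $M\lambda\le Cp\sqrt{\log n/n}\le Cn^{-1/3}$. This is below $1/214$ when $c$ is small, because $\epsilon_n\le c$ forces $n\ge c^{-2}\log2$. Moreover $d_\lambda\lambda^2\le Cp^2\log n/n\le C\epsilon_n$.

Finally, (5) gives $V_{ij}\le2\kappa^2M^2$, which proves (i). Under (C3), $V_{ij}\le(EZ_i^4\,EZ_j^4)^{1/2}\le K$, which proves (ii). ∎

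### Proof of Theorem 2

The edge between two hubs will depend on a rare shock to their neighbours. The shock is large in aggregate but moderate in each coordinate. We construct the laws, check that they belong to the class, and show that they cannot be told apart.

*Step 1: Construction.* Let $m=4^k$ be the largest power of four not exceeding $M^2$. The matrix $U=(I_4-\frac12\mathbf 1\mathbf 1^T)^{\otimes k}$ is symmetric and orthogonal, with entries $\pm m^{-1/2}$. The $k$-fold tensor products of $\frac12(1,1,-1,-1)^T$ and $\frac12(1,-1,1,-1)^T$ are $\sqrt m$ orthonormal vectors fixed by $U$, also with entries $\pm m^{-1/2}$. Let $\Phi=[f_1,\dots,f_h]$ consist of $h$ of them. Choose $h$ and a shock size $\nu$ by
$$h=\sqrt m,\quad \nu^2=m\log m\ \text{ under (C1)};\qquad h=1,\quad \nu^2=m^{q/(q-2)}\ \text{ under (C2)}.$$
In both cases $\nu\ge c\rho(M)$ and $h/\nu^2\le1/2$.

Fix $\mu\in\{0,1/4\}$ and $0<\gamma\le1/8$. Put $\mu_l=\mu-\gamma$ if the index $l\le h$ is *marked*, and $\mu_l=\mu$ otherwise. A *group* consists of hubs $H,H'\in\mathbb R^h$ and leaves
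$$W=\Phi(H+\zeta)+g,\qquad W'=\Phi(H'+\zeta')+g'.$$
It is built from three independent, centred components.

- The pairs $(H_l,H_l')$ are independent Gaussian vectors whose precision matrix has unit diagonal and off-diagonal entry $\gamma-\mu$.
- The pair $(g,g')$ is Gaussian, with both vectors orthogonal to $f_1,\dots,f_h$. Its precision form on that subspace is $\|g\|^2+\|g'\|^2+2\mu g^TUg'$.
- An index $l$ is drawn uniformly from $\{1,\dots,h\}$. For each $x,x'\in\{\pm1\}$, we set $(\zeta,\zeta')=\nu(xe_l,x'e_l)$ with conditional probability $h/\{4\nu^2(1+\mu_lxx')\}$. Otherwise $\zeta=\zeta'=0$.

The conditional probability of a nonzero shock is $h/\{\nu^2(1-\mu_l^2)\}\le16h/(15\nu^2)\le8/15$.

A group has at most $3m$ coordinates. Take $\lfloor p/(3m)\rfloor$ independent groups, fill the remaining coordinates with independent standard normals, and let $Y$ be twice the resulting vector. Under the null law no index is marked. Under each of the $J=h\lfloor p/(3m)\rfloor$ alternatives, exactly one index in one group is marked.

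*Step 2: Membership in the class.* The pairs $(\zeta_l,\zeta'_l)$ are mutually uncorrelated. Each has variances $1/(1-\mu_l^2)$ and covariance $-\mu_l/(1-\mu_l^2)$, so its precision matrix has unit diagonal and off-diagonal entry $\mu_l$. Put $w=W-\Phi H$, $w'=W'-\Phi H'$ and $A=\mu U+\sum_l(\mu_l-\mu)f_lf_l^T$. The precision form of a group is
$$\|H\|^2+\|H'\|^2+2(\gamma-\mu)H^TH'+\|w\|^2+\|w'\|^2+2w^TAw'.$$
Its blocks, up to symmetry and the exchange of primed and unprimed variables, are
$$HH:2I,\quad WW:I,\quad WH:-\Phi,\quad WW':A,\quad WH':-\Phi\operatorname{diag}(\mu_l),\quad HH':\operatorname{diag}(\gamma-\mu+\mu_l). \tag{6}$$

We have $\|A\|_2\le1/4$ and $|\gamma-\mu|\le1/4$. Also $\|H\|^2+\|w\|^2$ is within a factor three of $\|H\|^2+\|W\|^2$. The eigenvalues of the form therefore lie in $[1/4,4]$, and by (6) its absolute column sums are at most $4\sqrt m$.

Doubling the vector divides the precision matrix by four. So $\Theta$ has spectrum in $[1/16,1]$, $M_\Theta\le M$, and column sparsity at most $3m\le d$. Its $(H_l,H'_l)$ entry is $\gamma/4$ if $l$ is unmarked and $0$ if $l$ is marked.

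Each coordinate of $Y/2$ is an independent sum $G_0+G_1$. Here $G_0$ is centred Gaussian with variance at most $16/15$, $|G_1|\le\nu/\sqrt m$, and $P(G_1\ne0)\le2h/\nu^2$. With the choice for (C2), $E|G_1|^q\le2\nu^{q-2}m^{-q/2}=2$, so (C2) holds. With the choice for (C1),
$$Ee^{(Y^{(k)})^2/32}\le Ee^{G_0^2/4}\,Ee^{G_1^2/4}\le\sqrt3\,(1+2m^{-1/4})\le6.$$
All the laws thus lie in $\mathcal P(M,d)$.

*Step 3: Indistinguishability.* Reveal all latent variables, which can only help a test. Let $1+\Delta_\omega$ be the likelihood ratio of alternative $\omega$ for one observation. Under the null, $\Delta_\omega$ has mean zero and vanishes unless the marked index is drawn. For $\omega\neq\omega'$ we get $E\Delta_\omega\Delta_{\omega'}=0$, by disjoint supports within a group and by independence across groups.

A nonzero shock at the marked index has null probability at most $16/(15\nu^2)$, and on that event $|\Delta_\omega|\le4\gamma/3$. When the index is drawn without a shock, $\Delta_\omega$ equals a constant fixed by $E\Delta_\omega=0$. The conditional odds of a shock are at most $8/7$, so
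$$E\Delta_\omega^2\le\frac{16}{15\nu^2}\cdot\frac{16\gamma^2}{9}\Big(1+\frac87\Big)\le\frac{5\gamma^2}{\nu^2}.$$

For $n$ observations, the $\chi^2$ divergence of the uniform mixture of alternatives from the null is therefore at most $(e^{5n\gamma^2/\nu^2}-1)/J$. This is at most $1/4$ whenever
$$\gamma\le\gamma_n:=\min\Big\{\frac18,\ \nu\sqrt{\frac{\log(1+J/4)}{5n}}\Big\}. \tag{7}$$
The total variation distance is then at most $1/4$. Hence every test errs with probability at least $3/8$ under the null or under some alternative.

Take $\gamma=\gamma_n$, and consider the test that rejects when $\bar\Theta$ is at maximum norm distance at least $\gamma/8$ from the null matrix. Whenever this test errs, the estimation error is at least $\gamma/8$. Finally, $J\ge\max\{1,\sqrt p/6\}$ under (C1) and $J\ge\max\{1,p/(6M^2)\}$ under (C2). So $\gamma_n\ge c\min\{1,\underline r_n\}$. ∎

## Appendix B: Other Proofs

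### Proof of Lemma 1

For $z>0$ and $\|b\|_1\le R$, splitting according to whether $|Y^{(k)}|\le z$ gives
$$E[(b^TY)^2(Y^{(k)})^2]\le z^2b^T\Sigma b+R^2\max_lE\big[(Y^{(l)})^2(Y^{(k)})^2\mathbf 1\{|Y^{(k)}|>z\}\big].$$
Under (C2), Hölder's inequality bounds the last term by $KR^2z^{4-q}$. This equals $z^2$ at $z=(KR^2)^{1/(q-2)}$.

Under (C1), eighth moments are bounded, so Cauchy–Schwarz and Markov's inequality bound the last term by $CR^2e^{-\eta_1z^2/2}$. Take $z^2=(4/\eta_1)\log R$.

Under (C3), Cauchy–Schwarz bounds the left side by $K\sigma_{kk}b^T\Sigma b\le K^2b^T\Sigma b$. Also $K\ge\sigma_{kk}\ge1$ by (A1). ∎

### The prior acts as an $\ell_1$ penalty

Under the conditions of Theorem 3,
$$N\lambda^2=\kappa^2L\ge1\qquad\text{and hence}\qquad R\le N\lambda/107. \tag{8}$$
Fix a column $\theta=\theta_j$, write $\theta_k$ for its coordinates, and let $T=\{k:|\theta_k|>\lambda\}$.

**Lemma 3.** *For any vectors $u_0,\dots,u_{t-1}$, put $\delta_l=R\nabla F(u_{l-1})-\theta$ and $X=\sum_{l\le t}\delta_l$. Then*
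$$\frac1L\sum_{l\le t}\langle u_{l-1},\delta_l\rangle\ge40\|X_{T^c}\|_1-80\|X_T\|_1-t\big(120\|\theta_{T^c}\|_1+\lambda/2\big).$$

*Proof.* The function $G(u)=RF(u)-\langle u,\theta\rangle$ is convex, with gradient $\delta_l$ at $u_{l-1}$. Hence, for any $u^*$,
$$\sum_{l\le t}\langle u_{l-1},\delta_l\rangle\ge\langle u^*,X\rangle-t\{G(u^*)-\inf G\}. \tag{9}$$

Put $x_k=|\theta_k|/R$ and $x_0=1-\sum_kx_k\ge1/2$. For $x_k>0$ let $\ell_k=80L+\log(x_k/x_0)\le80L$; terms with $x_k=0$ are omitted from the sums below. For $k\in T$, (8) gives $x_k\ge1/N$, so $\ell_k\ge0$.

Apply Jensen's inequality with weight $x_0$ on the atom $0$ and weight $x_k$ on the atom $\operatorname{sign}(\theta_k)e_k$. This gives
$$\inf G/R\ge-\log x_0-\sum_kx_k\ell_k.$$

Choose $u^*_k=\operatorname{sign}(\theta_k)\ell_k$ on $T$ and $u_k^*=40L\operatorname{sign}(X_k)$ off $T$. Then
$$e^{F(u^*)}\le1+\sum_{k\in T}x_k/x_0+2pe^{-40L}\le(1+2pe^{-40L})/x_0,$$
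and so
$$G(u^*)/R\le-\log x_0+2pe^{-40L}-\sum_{k\in T}x_k\ell_k+40L\sum_{k\notin T}x_k.$$
Subtracting the two bounds gives $G(u^*)-\inf G\le120L\|\theta_{T^c}\|_1+2Rpe^{-40L}$. The last term is at most $L\lambda/2$, by (8) and $e^L\ge np$. Since $\langle u^*,X\rangle\ge40L\|X_{T^c}\|_1-80L\|X_T\|_1$, the claim follows from (9). ∎

### Proof of Lemma 2

For recursion (2), let $g_t=Y_tY_t^Tb_t-e_j$ and define
$$\delta_t=b_t-\theta,\quad Q_t=\delta_t^T\Sigma\delta_t,\quad X_t=\sum_{l\le t}\delta_l,\quad \xi_t=\psi(\alpha g_t)-\alpha\Sigma\delta_t,\quad \Xi_t=\sum_{l\le t}\xi_l.$$
Then
$$u_t=-\alpha\Sigma X_t-\Xi_t. \tag{10}$$
Both $b_t$ and $X_t$ are functions of $Y_1,\dots,Y_{t-1}$. Write $E_{t-1}$ for expectation given these observations, and put $D=14400Nd_\lambda\lambda$.

*Step 1: Concentration.* We have $E_{t-1}g_t=\Sigma\delta_t$ and $b_t^T\Sigma b_t\le2+2Q_t$. By (4) and $\alpha^2\kappa^2=L/N$, each coordinate of $\alpha g_t$ has conditional second moment at most
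$$v_t=(8+4Q_t)L/N.$$
The inequality $e^{\psi(x)}\le1+x+x^2$ holds for all real $x$, and $\psi$ is odd. Therefore
$$E_{t-1}e^{\langle a,\psi(\alpha g_t)\rangle}\le1+\alpha\langle a,\Sigma\delta_t\rangle+v_t\qquad\text{for }a\in\mathcal A. \tag{11}$$

It follows that $E_{t-1}e^{\langle a,\xi_t\rangle}\le e^{v_t}$ on $\mathcal A$, and by convexity on the whole unit $\ell_1$ ball. Averaging (11) at $-a$ against the posterior weights at time $t-1$ also gives
$$E_{t-1}e^{F(u_t)-F(u_{t-1})}\le\exp\{-\alpha\langle b_t,\Sigma\delta_t\rangle/R+v_t\}.$$

By Ville's inequality, a nonnegative supermartingale started at one ever exceeds $e^L$ with probability at most $e^{-L}$. Let $\Lambda=L+\sum_{t\le N}v_t$. Outside an event of probability $(2p+2)e^{-L}$, we obtain for all $t\le N$
$$\|\Xi_t\|_\infty\le\Lambda,\qquad \sum_{l\le t}\langle\xi_l,X_l\rangle\mathbf 1\{\|X_l\|_1\le2D\}\le2D\Lambda, \tag{12}$$
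and also
$$F(u_N)-F(0)+\frac\alpha R\sum_{t\le N}\langle b_t,\Sigma\delta_t\rangle\le\Lambda. \tag{13}$$
Over all columns, the exceptional probability is at most $p(2p+2)e^{-L}\le p^{-\tau_0}$. The rest of the proof is deterministic.

*Step 2: A crude bound.* Let $\bar Q=N^{-1}\sum_tQ_t$, so that $\Lambda=L(9+4\bar Q)$. We have $F(0)\le L$. By (10) and (12),
$$F(u_N)\ge\|u_N\|_\infty-80L\ge\frac{\langle\theta,u_N\rangle}{R}-80L\ge-\frac\alpha R\sum_t\langle\theta,\Sigma\delta_t\rangle-\Lambda-80L.$$
Substituting in (13) gives $\alpha N\bar Q/R\le2\Lambda+81L$, that is, $\bar Q\le R\lambda(99+8\bar Q)$. Since $R\lambda\le1/107$, we conclude that $\bar Q\le1$ and $\Lambda\le13L$.

*Step 3: The fast bound.* We track $X_t^T\Sigma X_t$, in the spirit of the analysis of dual averaging by Flammarion and Bach (2017). Expanding this quadratic form, using (10), and summing by parts gives
$$\begin{aligned}\frac\alpha2X_t^T\Sigma X_t&=-\sum_{l\le t}\langle u_{l-1}+\Xi_{l-1},\delta_l\rangle+\frac\alpha2\sum_{l\le t}Q_l\\&=-\sum_{l\le t}\langle u_{l-1},\delta_l\rangle-\langle\Xi_t,X_t\rangle+\sum_{l\le t}\langle\xi_l,X_l\rangle+\frac\alpha2\sum_{l\le t}Q_l.\end{aligned}$$
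By Step 2 and (8), the last term is at most $\alpha N/2\le NL\lambda/2$.

Suppose that $\|X_l\|_1\le2D$ for all $l\le t$. Divide the identity by $L$, and apply Lemma 3 and (12):
$$\frac{X_t^T\Sigma X_t}{2N\lambda}+27\|X_t\|_1\le120\|(X_t)_T\|_1+26D+N\big(120\|\theta_{T^c}\|_1+\lambda\big).$$
By (A1),
$$120\|(X_t)_T\|_1\le120\sqrt{|T|\,X_t^T\Sigma X_t}\le\frac{X_t^T\Sigma X_t}{4N\lambda}+14400N\lambda|T|.$$
Since $\lambda|T|+\|\theta_{T^c}\|_1+\lambda\le d_\lambda\lambda$, we obtain
$$\frac{X_t^T\Sigma X_t}{4N\lambda}+27\|X_t\|_1\le27D. \tag{14}$$

In particular $\|X_t\|_1\le D$. Each increment satisfies $\|\delta_l\|_1\le2R\le D$ by (8). So the supposition holds at $t=1$, and if it holds at $t$ it holds at $t+1$. By induction, (14) holds at $t=N$.

Because $\Delta_j=X_N/N$, we get $\|\Delta_j\|_1\le D/N$ and $\Delta_j^T\Sigma\Delta_j\le108\lambda D/N$. Jensen's inequality also gives $\Delta_j^T\Sigma\Delta_j\le\bar Q\le1$. ∎

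### Proof of Theorem 4

(i) If $\|\hat\Theta-\Theta\|_\infty\le r_n$, then $\check\Theta$ vanishes off $S^0$ and has entrywise error at most $2r_n$. Summing over $S^0$, or over one row, gives the norm bounds. An entry larger than $2r_n$ in absolute value is retained with its sign.

(ii) In the proof of Theorem 2, take $\mu=1/4$ and $\gamma=4\beta$. For small $c$, (7) holds and $\gamma\le1/(8\sqrt m)$. Every nonzero entry in (6) has absolute value at least $\min\{\gamma,1/(8\sqrt m)\}=4\beta$, so all the laws satisfy (A2). Each alternative lacks an edge of the null graph. An estimator of $S^0$ therefore yields a test, and Step 3 of that proof applies. ∎

### Proof of Proposition 1

Use the construction of Theorem 2 with $m=M^2$, $\mu=0$, $\gamma=\gamma_n$, and $h=1$ under either tail condition. Steps 2 and 3 remain valid, now with $J=m$. Since $p=3m^2$, they give the lower bound $c\rho(M)\epsilon_n$ for large $n$. Also $M_\Sigma\le16\sqrt{3m}\le28M$.

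It remains to bound $M_\Gamma$. By (6), an unmarked group consists of two stars joined only at their hubs. A marked group consists of two stars joined by every cross edge except the one between the hubs. These supports do not depend on $\gamma>0$, and $\gamma_n\to0$. Doubling the vector divides $M_\Gamma$ by $16$. By continuity, it suffices to prove the bound $9\sqrt m$ at $\gamma=0$, before doubling, with the supports held fixed.

At $\gamma=0$ the stars are uncorrelated, and the isolated coordinates contribute one. Each star has precision matrix
$$\Theta_\star=\begin{pmatrix}2&-f_1^T\\-f_1&I\end{pmatrix}.$$
Its absolute row sums are at most $2\sqrt m$ for the hub and $3/2$ for a leaf.

Consider first row $(i,j)$ of $(\Theta\otimes\Theta)_{S^0S^0}$. If $i$ or $j$ is a leaf, its absolute sum is at most $3\sqrt m$. If both are hubs, the columns involving a hub contribute at most $8\sqrt m$. The columns involving two leaves contribute one when $i=j$. They contribute zero when $i\ne j$, since the group is then unmarked. The total is at most $9\sqrt m$.

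Now consider $(\Gamma_{S^0S^0})^{-1}$. The matrix $\Gamma_{S^0S^0}$ is block diagonal, with blocks of three types.

- *Within a star.* The block is the Gram matrix, in $L^2\otimes L^2$, of $H\otimes H$, $H\otimes W_k$, $W_k\otimes H$ and $W_k\otimes W_k$ for $k\le m$. Replacing $W_k$ by $W_k-f_{1k}H$ gives an orthonormal basis of the same span. If the rows of $O$ hold the coefficients of this basis, the inverse block is $O^TO$. The absolute row sums of $O$ are at most $9/4$, and its column sums are at most $2+2\sqrt m\le3\sqrt m$. The norm is thus at most $7\sqrt m$.
- *Across an unmarked group.* The block is the scalar one.
- *Across a marked group.* Let $\Omega=\Theta_\star\otimes\Theta_\star$, let $o$ index the pair of hubs, and let $I$ index the other pairs. The inverse block is the Schur complement $\Omega_{II}-\Omega_{Io}\Omega_{oI}/4$. Its absolute row sums are at most $3\sqrt m+(2/\sqrt m)(4m)/4=5\sqrt m$. ∎
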